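# The Computational Value of Aggregate Data for Counterfactuals in Combinatorial Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separable representative agent model (s-RAM) describes average choices from a family of 0–1 polytopes. We ask when past data allow accurate and efficient prediction for a new polytope. For paths, assignments and matroids, we show that linear programming achieves error $\varepsilon$ in all $n$ coordinates from $O(n^2/\varepsilon)$ past environments, provided each observation averages $\tilde O(n^2/\varepsilon^2)$ individual choices. No curvature bounds are needed. Our main result is that this aggregation is computationally necessary. Under the Learning with Errors assumption, for every $\gamma>0$, no polynomial-time method attains error $n^{-\gamma}/\sqrt L$ in route choice from $L$ trips per network, even with any polynomial number of networks. With unlimited computation, one trip per network suffices for any accuracy. Finally, on knapsack and traveling salesman polytopes, prediction requires exponentially many environments even from exact data.

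## 1 Introduction

A planner has recorded the routes that travelers took under many patterns of link closures and wants to predict traffic under the next pattern. Similar questions arise in matching markets and in constrained subset selection.

Ruan, Murthy and Natarajan (2025) approach these questions through a representative agent. They model the average choice from a feasible set $\mathcal X\subseteq\{0,1\}^n$ as

$$\arg\max\Big\{\nu^\top x-\sum_{j=1}^n c_j(x_j):\ x\in\operatorname{conv}(\mathcal X)\Big\},\tag{s-RAM}$$

with unknown utilities $\nu$ and unknown strictly convex perturbations $c_j$. They test consistency with a linear program and compute best fits and prediction intervals with integer programs. Their evidence that the predictions become accurate is experimental. They leave open both scalability and the extension to traveling salesman and knapsack problems.

Their data are population averages, whereas observed data are individual choices. Averaging works when many people face the same environment. When environments are numerous and each is seen only a few times, one would like to pool the individual choices instead. Fosgerau et al. (2026) pursue this goal for route choice.

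We show that pooling always works statistically for paths, assignments and matroids, but cannot in general replace aggregation computationally. Our contributions are as follows (see Table 1).

1. **Efficient prediction from aggregates.** For these problems, linear programming gives accurate counterfactuals from polynomially many environments. The guarantee holds for every s-RAM and every distribution of environments (Theorem 1).
2. **A computational barrier for individual choices.** With $L$ trips per network, the smallest error achievable in polynomial time is $L^{-1/2}$, up to logarithmic factors and factors polynomial in $n$ (Theorem 2). There is no corresponding statistical barrier (Proposition 1).
3. **Limits of the framework.** On knapsack and traveling salesman polytopes, no method predicts accurately from subexponentially many environments (Theorem 3).

**Table 1.** Resources needed for inverse-polynomial prediction error.

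| Polytopes | Choices per environment | Environments | Computation |
|---|---|---|---|
| paths, assignments, matroids | polynomially many | polynomial | polynomial |
| paths | one | polynomial | superpolynomial under LWE |
| knapsack, traveling salesman | exact averages | exponential | not applicable |

Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 develop the predictor. Section 5 gives the main result, and Section 6 treats knapsack and traveling salesman polytopes. Proofs are in the appendix.

## 2 Model Description and Related Literature

### 2.1 Problem Description

Let $P\subseteq[0,1]^n$ be a 0–1 polytope. An *environment* is a set $I\subseteq[n]$ for which
$$P_I=\{x\in P:x_j=0\text{ for all }j\notin I\}$$
is nonempty. Write $x(I)$ for the solution of (s-RAM) over $P_I$.

Environments $I^1,\dots,I^K,I^{\rm new}$ are drawn independently from an unknown distribution. In each $I^k$ we observe $L$ independent *individual choices*. These are vertices of $P_{I^k}$, drawn from a law that depends on $I^k$ and has mean $x(I^k)$. Their average is $p^k$. *Exact data* means $p^k=x(I^k)$.

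A predictor maps the data and $I^{\rm new}$ to a vector $\hat x$, which need not come from an s-RAM. It is *$(\varepsilon,\delta)$-accurate* if
$$\Pr\big[\|\hat x-x(I^{\rm new})\|_\infty>\varepsilon\big]\le\delta$$
for every s-RAM, distribution of environments and law of individual choices. Throughout, $\varepsilon,\delta\in(0,1)$.

### 2.2 The s-RAM Model

**Assumption 1.** Each $c_j:[0,1]\to\mathbb R$ is strictly convex and continuously differentiable.

This is the assumption of Ruan et al. (2025). It places no quantitative bounds on slopes or curvatures.

For a face $F$ of $P$, let $W_F$ be the linear space parallel to $F$. A nonzero vector of $W_F$ is *elementary* if its support is minimal. Let $\kappa\ge1$ be a known number such that $\|z\|_\infty\le\kappa|z_j|$ for every face $F$, every elementary $z\in W_F$ and every $j$ with $z_j\ne0$. This is a facewise version of the circuit imbalance (Ekbatani et al., 2022).

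We can take $\kappa=1$ when every $W_F$ is the kernel of a totally unimodular matrix. This holds for all box-totally dual integral polytopes (Chervet et al., 2021). They include the polytopes of paths in acyclic networks, assignments, matroids and intersections of two matroids.

### 2.3 Related Literature

#### 2.3.1 Choice Modeling in Combinatorial Problems

The s-RAM is equivalent to the marginal distribution model of Natarajan et al. (2009). Fudenberg et al. (2015) and Ruan et al. (2022, 2025) characterize the data that such models can represent.

For route choice with known perturbations, Fosgerau et al. (2022) estimate utilities from aggregate flows. Fosgerau et al. (2026) give a consistent estimator from individual trips, with a local convergence guarantee for its algorithm. In discrete choice, Lin et al. (2026) obtain consistency from a convex Fenchel–Young loss. Converting a small loss into a small prediction error requires control of curvature, so convexity of such a loss does not conflict with Theorem 2.

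#### 2.3.2 Learning and Inverse Optimization

Beigman and Vohra (2006), Zadimoghaddam and Roth (2012) and Balcan et al. (2014) learn demand from optimal bundles under a budget constraint. The second paper covers separable utilities with bounded second derivatives. Bertsimas et al. (2015) and Fatemi et al. (2026) prove generalization bounds in inverse optimization, and Oki and Sakaue (2026) bound mistakes for linear objectives on M-convex sets.

The closest hardness result we know is that of Aswani et al. (2018). They show that finding an exact best fit to noisy decisions is NP-hard, using an objective that is nonlinear in its parameters. This does not preclude prediction in a correctly specified model. Theorem 2 does, for arbitrary predictors and with unknown parameters that enter linearly.

#### 2.3.3 Techniques

Lemma 1 adapts the proximity argument of Hochbaum and Shanthikumar (1990). Theorem 1 uses the support-constraint argument of Calafiore and Campi (2005) and ellipsoid learning (Maass and Turán, 1994).

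Theorem 2 draws on three ideas: threshold functions of lattice ciphertexts (Klivans and Sherstov, 2009), moment matching by orthogonal polynomials (as in Diakonikolas et al., 2017), and hiding the wires of a computation from a few probes (Ishai et al., 2003). The new ingredient is a network in which optimal flows carry out this hiding.

## 3 Step 1: Checking Approximate Consistency with the Data

Marginal costs can be arbitrarily steep, so data cannot determine their values accurately. However, shifting them horizontally has a controlled effect on choices.

**Lemma 1.** *Let $H_j:\mathbb R\to\mathbb R$ be strictly convex and continuously differentiable. For $u\in\mathbb R^n$, let $x[u]$ minimize $\sum_jH_j(x_j+u_j)$ over $P_I$. Then $\|x[u]-x[0]\|_\infty\le\kappa\|u\|_1$.*

This allows a fixed grid. Put $N=\lceil3n\kappa/\varepsilon\rceil$ and introduce variables $\theta_{j,r}$ for $j\in[n]$ and $-1\le r\le N+2$. For an observation $(I,p)$, put $r_j=\lfloor Np_j\rfloor$. Let $Q(I,p)$ be the set of $\theta$ for which some $g\in\mathbb R^n$ satisfies

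$$
\begin{aligned}
&\theta_{j,r+1}\ge\theta_{j,r}+1&&\text{for all }j\text{ and }-1\le r\le N+1,\\
&\theta_{j,r_j-1}\le g_j\le\theta_{j,r_j+2}&&\text{for all }j,\\
&g^\top(y-p)\ge0&&\text{for all }y\in P_I .
\end{aligned}\tag{1}
$$

If $P$ has a compact description, duality turns the last line into a compact linear system.

Any $\theta$ satisfying the first line defines an s-RAM whose marginal costs $c_j'-\nu_j$ interpolate the points $(r/N,\theta_{j,r})$ linearly. Denote its solution by $x_\theta(I)$.

Call an observation $(I,p)$ *reliable* if $\|p-x(I)\|_\infty\le1/(2N)$ and $p$ lies in the smallest face containing $x(I)$. Averages of individual choices always satisfy the second condition.

**Lemma 2.** *(a) The intersection $Q^*$ of the sets $Q(I,p)$ over all reliable observations has nonempty interior.*

*(b) If $(I,p)$ is reliable and $\theta\in Q(I,p)$, then $\|x_\theta(I)-x(I)\|_\infty\le5\varepsilon/6$.*

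## 4 Step 2: Prediction from Aggregate Data

Let $\hat\theta$ minimize $(\|\theta\|_1,\theta)$ lexicographically over $\bigcap_kQ(I^k,p^k)$. This is a sequence of linear programs. Predict $x_{\hat\theta}(I^{\rm new})$, computed to within $\varepsilon/6$. If the intersection is empty, predict arbitrarily.

**Theorem 1 (Prediction from Aggregates).** *Suppose that linear functions can be optimized over $P$ in polynomial time.*

*(a) This predictor runs in time polynomial in $n,N,K,L$. It is $(\varepsilon,\delta)$-accurate whenever*
$$K\ge\frac{2n(N+4)}{\delta}\qquad\text{and}\qquad L\ge2N^2\log\frac{4n(K+1)}{\delta}.$$

*(b) Suppose instead that environments arrive in an arbitrary sequence and each prediction is followed by a reliable rational observation. There is a polynomial-time predictor whose error exceeds $\varepsilon$ in at most $\operatorname{poly}(n,N)$ rounds in total.*

Selecting one consistent model matters. The interval obtained by optimizing over all consistent models, as in Ruan et al. (2025), can remain uninformative for exponentially long.

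**Example 1.** Join $s$ to $t$ by a direct link and by a chain of $d$ pairs of parallel links. An environment keeps the direct link and one uniformly chosen link from each pair. Let $c_j(x)=x^2/(8d)$. Give the direct link utility $-1/2$ and all other links utility $-1$, so that everyone takes the direct link.

Now fix one environment and raise the utilities of its $d$ chain links to $0$. Everyone switches to the chain in that environment, and no other environment changes. Hence the prediction interval for the direct link is $[0,1]$ with probability at least $1-K2^{-d}$.

## 5 Step 2′: Prediction from Individual Choices

Theorem 1 needs $L$ to grow like $\varepsilon^{-2}$. Statistically, this is unnecessary.

**Proposition 1.** *With $L=1$ and $K=\operatorname{poly}(n,\kappa,1/\varepsilon,1/\delta)$, an $(\varepsilon,\delta)$-accurate predictor exists.*

That predictor searches exponentially many models. Our main result rules out any efficient substitute under a standard cryptographic assumption.

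**Assumption 2 (Learning with Errors, LWE).** There are a polynomially bounded modulus $q=q(d)\ge8$ and an efficiently samplable integer error, of absolute value at most $q/4$, with the following property. For a uniform secret $\sigma\in\mathbb Z_q^d$, an *LWE sample* is $(a,\ a^\top\sigma+\text{error}\bmod q)$ with $a\in\mathbb Z_q^d$ uniform. No polynomial-time algorithm distinguishes polynomially many independent LWE samples from uniform vectors in $\mathbb Z_q^{d+1}$ with non-negligible advantage.

Regev (2009) derived this from the worst-case quantum hardness of lattice problems.

**Theorem 2 (Aggregation Is Computationally Necessary).** *Suppose Assumption 2 holds. Fix $\gamma\in(0,1]$ and any polynomially bounded, efficiently computable $K(n)$ and $L(n)$. No randomized polynomial-time predictor is*
$$\Big(\frac{n^{-\gamma}}{\sqrt L},\ \frac13\Big)\text{-accurate}$$
*on the path polytopes of all acyclic networks with $n$ links, for all large $n$.*

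*This holds even if the predictor is given the perturbation functions, so that only $\nu$ is unknown. It holds for environments in which the link flows determine the law of individual routes uniquely.*

For comparison, Theorem 1 achieves error $O\big(n\sqrt{\log(nL)/L}\big)$ on these polytopes. The exponent $1/2$ of $L$ is therefore optimal for efficient methods.

The proof faces two obstacles. Every link is observed, so a network cannot hide an intermediate computation. Moreover, a link that becomes cheaper attracts more flow, which normally reveals its cost through a simple correlation.

We use a grid with $M$ rows. An encrypted signal makes one column cheap, and each row then carries one unit of flow. The grid outputs $M$ units, but the cheap column is marked by only one unit on each of its arcs.

A flow of order $M$ sent down a column crosses all its rows in series. It can therefore cancel the statistical trace of the mark while being used with probability only of order $1/M$. We generate these rare flows with further copies of the same grid, whose marks are canceled in turn. After a constant number of levels, the remaining marks are too rare to occur in the predictor's sample.

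## 6 Knapsack and Traveling Salesman Polytopes

Some restriction on the geometry of $P$ is needed in Theorem 1 and Proposition 1. For the two extensions proposed by Ruan et al. (2025), the obstacle is a lack of information.

**Theorem 3.** *For every $d\ge6$, there are a knapsack polytope with $O(d)$ items and a traveling salesman polytope on $O(d)$ cities on which every $(1/20,1/3)$-accurate predictor needs $K\ge2^{d-6}$. This holds with exact data and unlimited computation.*

## 7 Conclusion and Future Work

For paths, assignments and matroids, a correctly specified s-RAM supports efficient counterfactual prediction without parametric assumptions. In route choice, that efficiency depends on observing many choices in the same environment.

Several questions remain. Our upper and lower bounds on the error differ by a factor of about $n^{1+\gamma}$. In particular, we do not know whether constant error is efficiently achievable from one trip per network. The hard instances also use sharply curved, link-specific perturbations, so Theorem 2 does not apply to a fixed entropic or quadratic specification.

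## Appendix A Proofs of the Positive Results

### A.1 Proof of Lemma 1

First suppose that $x[u]$ and $x[u']$ lie in the relative interior of the same face $F$. Put $w=x[u']-x[u]\in W_F$ and
$$\Delta_j=H_j'(x_j[u']+u_j')-H_j'(x_j[u]+u_j).$$
Optimality gives $\Delta\perp W_F$, and $\Delta_j$ has the sign of $w_j+u_j'-u_j$.

Every vector of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as its own (Rockafellar, 1969). Write $w=\sum_lz^l$ in this way. Since $\Delta^\top z^l=0$, some $j=j(l)$ in the support of $z^l$ has $\Delta_jz^l_j\le0$. For this $j$ we get $|w_j|\le|u_j'-u_j|$. Therefore
$$\|w\|_\infty\le\kappa\sum_l|z^l_{j(l)}|\le\kappa\sum_{j\in\{j(l)\}}|w_j|\le\kappa\|u'-u\|_1.$$

In general, the path $t\mapsto x[tu]$ is continuous. For each face $F$, let $T_F$ be the closure of the set of $t\in[0,1]$ at which the path is in the relative interior of $F$. These finitely many closed sets cover $[0,1]$, and the path is $\kappa\|u\|_1$-Lipschitz on each.

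Every $t<1$ belongs to some $T_F$ that also contains a larger point. Starting at $0$, repeatedly move to the maximum of such a set. No set is used twice, so we reach $1$. Adding the Lipschitz bounds proves the lemma. ∎

### A.2 Proof of Lemma 2

(a) Extend $h_j=c_j'-\nu_j$ to a continuous strictly increasing function on $\mathbb R$. Multiplying all $h_j$ by one positive constant leaves choices unchanged. We may thus assume $h_j(y+1/(2N))-h_j(y)\ge1$ for $y\in[-1,3]$.

Set $\theta^*_{j,r}=h_j(r/N)$. For a reliable $(I,p)$, take $g_j=h_j(x_j(I))$. The point $x(I)$ minimizes $g^\top y$ over $P_I$. So does every point of its smallest face, including $p$. Since $Nx_j(I)\in[r_j-\frac12,r_j+\frac32]$, the first two lines of (1) hold with slack at least $1$. Hence $Q^*$ contains every $\theta$ with $\|\theta-\theta^*\|_\infty\le1/2$.

(b) Let $\hat h_j$ interpolate $\theta$, extended linearly to $\mathbb R$. The second line of (1) gives $g_j=\hat h_j(p_j+u_j)$ for some $|u_j|\le2/N$. The third line then says that $p=x[u]$ in Lemma 1, with $H_j'=\hat h_j$. Thus
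$$\|x_\theta(I)-x(I)\|_\infty\le\frac{2n\kappa}N+\frac1{2N}\le\frac{5\varepsilon}6.\qquad∎$$

### A.3 Proof of Theorem 1

(a) Linear optimization over the face $P_I$ separates the constraints (1). The ellipsoid method therefore computes $\hat\theta$ in polynomial time (Grötschel et al., 1988). It also computes the prediction, since the fitted objective is strongly convex with modulus at least $N$.

For the analysis, draw $L$ choices in $I^{\rm new}$ as well. By Hoeffding's inequality, all $K+1$ observations are reliable except with probability at most $2n(K+1)e^{-L/(2N^2)}\le\delta/2$.

Suppose they are reliable. By Lemma 2(a), the rule selects some $\bar\theta$ from all $K+1$ observations. The set of points that precede $\bar\theta$ in the selection order is convex, and it misses the intersection of the $K+1$ sets $Q(I,p)$. By Helly's theorem in dimension $n(N+4)$, it misses the intersection of at most $n(N+4)$ of them. Deleting any other observation leaves the selected point equal to $\bar\theta$, which satisfies the deleted constraints.

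By exchangeability, the probability that all observations are reliable and $\hat\theta\notin Q(I^{\rm new},p^{\rm new})$ is at most $n(N+4)/(K+1)\le\delta/2$. Lemma 2(b) completes the proof.

(b) The last line of (1) is equivalent to $g^\top(y-y')\ge0$ for all vertices $y$ of $P_I$ and all vertices $y'$ of the smallest face containing $p$. So there are finitely many sets $Q(I,p)$, and each is a projection of a system with coefficients in $\{0,\pm1\}$ and $O(nN)$ variables.

The facet and vertex complexities of a polyhedron are polynomially related (Schrijver, 1986, Theorem 10.2). Hence each $Q(I,p)$, and so $Q^*$, is defined by inequalities of polynomial encoding length. As $Q^*$ is full-dimensional,

$$Q^*\text{ contains a ball of radius }2^{-\operatorname{poly}(n,N)}\text{ within distance }2^{\operatorname{poly}(n,N)}\text{ of }0.\tag{2}$$

Maintain an ellipsoid containing this ball. Cut it whenever its center $\theta$ violates the first line of (1). Otherwise predict $x_\theta(I)$ to within $\varepsilon/6$.

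If the error exceeds $\varepsilon$, then $\theta\notin Q(I,p)$ by Lemma 2(b). By the equivalence of optimization and separation, we can test membership in $Q(I,p)$ in polynomial time and cut the ellipsoid whenever it fails. By (2) and the usual volume bound, there are at most $\operatorname{poly}(n,N)$ cuts. ∎

### A.4 Proof of Proposition 1

Apply (2) with accuracy $\varepsilon'=\varepsilon\delta/(2n)$. It yields a fixed set of $2^{\operatorname{poly}(n,\kappa,1/\varepsilon')}$ vectors $\theta$ such that every s-RAM is within $\varepsilon'$ of some $x_\theta$ in all environments.

Choose the member with the least empirical squared error. For an individual choice $y$, we have
$$\mathbb E\|y-x_\theta(I)\|_2^2=\mathbb E\|x(I)-x_\theta(I)\|_2^2+\text{constant},$$
and the loss lies in $[0,n]$. By Hoeffding's inequality and a union bound, polynomially many observations ensure, with probability at least $1-\delta/2$, that the chosen $\theta$ satisfies
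$$\mathbb E\|x(I)-x_\theta(I)\|_2^2\le n\varepsilon'^2+\varepsilon^2\delta/4\le\varepsilon^2\delta/2.$$
Markov's inequality gives the claim. ∎

## Appendix B Proofs of the Lower Bounds

Both constructions use the following observation.

**Lemma 3.** *Let $\psi,\varphi$ be separable convex functions on $\mathbb R^n$, with $\psi$ continuously differentiable. Let $\varphi_\Gamma$ be separable, strictly convex and continuously differentiable, with $\varphi_\Gamma\to\varphi$ uniformly on $[0,1]^n$. Then minimizing $\Gamma\psi+\varphi_\Gamma$ defines an s-RAM. As $\Gamma\to\infty$, its solution on each $P_I$ approaches the set of minimizers of $\varphi$ over $\arg\min_{P_I}\psi$.*

*Proof.* For $x^\circ$ in that set, the solution $x_\Gamma$ satisfies
$$\Gamma\big(\psi(x_\Gamma)-\psi(x^\circ)\big)+\varphi_\Gamma(x_\Gamma)\le\varphi_\Gamma(x^\circ).\tag{3}$$
So every limit point minimizes $\psi$ and has $\varphi$-value at most $\varphi(x^\circ)$. ∎

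### B.1 Proof of Theorem 2

Suppose that such a predictor exists, with $K(n)\le n^{C}$ for an integer $C$. Define the constants
$$A=\lceil2/\gamma\rceil,\qquad D=2AC+4,\qquad J=D^2+D+2.$$
For a large LWE dimension $d$, put
$$m=d^2q^2,\qquad M=m^{4D},\qquad n=M^A,\qquad\eta=1/\big\lceil\sqrt{LM}\,\big\rceil .$$
Then $n$ is polynomial in $d$ and $K\le M^{D/2-2}$. Asymptotic notation refers to $d\to\infty$, with constants depending on $D$.

We first build a circulation problem whose low-order moments hide its solution. We then turn it into a route choice problem and use the predictor to break LWE.

#### B.1.1 Tolls

A *label* is a vector $z\in\{0,\dots,q-1\}^{d+1}$. For a secret $\sigma\in\{0,\dots,q-1\}^d$, compute $\lambda_\sigma(z)=z_{d+1}-\sum_{i\le d}\sigma_iz_i$ over the integers.

For uniform $z$, this number is congruent to $\lfloor q/2\rfloor$ modulo $q$ with probability $1/q$. Its range contains at most $dq$ such values. Let $t_\sigma$ be the most likely one, which dynamic programming finds from $\sigma$ in polynomial time. Define
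$$\tau_\sigma(z)=(\lambda_\sigma(z)-t_\sigma)^2\in\{0,1,\dots,T\},\qquad T=d^2q^4 .$$

Call $z$ a *hit* if $\tau_\sigma(z)=0$. An LWE sample is never a hit. A uniform label is a hit with probability at least $1/(dq^2)$. So $m$ uniform labels contain no hit with probability at most $\exp(-d)$.

#### B.1.2 Matching Moments

Put $F(j)=(j/J)^{D+1}$. On $\{2,\dots,J\}$, both $F(j)$ and $j-F(j)$ are positive and strictly increasing. Also $MF(2)>1$ for large $d$.

Consider vectors $w=(j_e,y_e)_{e=0}^m$. Under the distribution $\mu$, the $j_e$ are independent and uniform on $\{2,\dots,J\}$, and $y_e=F(j_e)$. For $e\in[m]$, let $w^e$ have $y_e=1/M$ and all other entries zero.

**Lemma 4.** *There are $\rho=O(m^D/M)$ and distributions $\mu_1,\dots,\mu_m$ with identical moments of degree at most $D$, such that $\mu_e$ puts mass $1-\rho$ on $w^e$ and the rest on the support of $\mu$.*

*Proof.* Substituting $y=F(j)$ into a nonzero polynomial of degree at most $D$ in $(j,y)$ gives a nonzero polynomial in $j$ of degree at most $D(D+1)$. This cannot vanish at $J-1$ points. We can therefore apply Gram–Schmidt under $\mu$ to the monomials in one pair $(j_e,y_e)$, in order of degree.

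Take products of the resulting polynomials over $e$, keeping those of total degree at most $D$. They form an orthonormal basis $\mathcal B$ of the polynomials of degree at most $D$ in $w$. It has $O(m^D)$ members. Each has at most $D$ nonconstant factors, so its values and first derivatives are $O(1)$ on $[0,J]^{2m+2}$. Put
$$\phi_e=\sum_{b\in\mathcal B}\big(b(w^e)-b(0)\big)\,b .$$
For a suitable $\rho=O(m^D/M)$, we have $|\phi_e|\le\rho$ on the support of $\mu$. For every polynomial $\Pi$ of degree at most $D$, we have $\mathbb E_\mu[\phi_e\Pi]=\Pi(w^e)-\Pi(0)$. In particular, $\mathbb E_\mu\phi_e=0$. Hence
$$\mu_e=(1-\rho)\,\delta_{w^e}+\big(\rho-(1-\rho)\phi_e\big)\mu$$
is a probability distribution, where $\delta_{w^e}$ is a point mass. It satisfies $\mathbb E_{\mu_e}\Pi=(1-\rho)\Pi(0)+\rho\,\mathbb E_\mu\Pi$, which does not depend on $e$. ∎

Rejection sampling draws from $\mu_e$ in polynomial time, up to an exponentially small error that we ignore.

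#### B.1.3 The Circulation Network

A *grid* has terminals $\alpha,\omega$, a hub $o$, and nodes $u_{ie},v_{ie}$ for rows $i\in[M]$ and columns $e\in[m]$. It has the following arcs:

- *row arcs* $\alpha\to u_{i1}$, $v_{ie}\to u_{i,e+1}$ for $e<m$, and $v_{im}\to o$;
- a *toll arc* and a parallel *bypass arc* from $u_{ie}$ to $v_{ie}$;
- *column arcs* $v_{ie}\to u_{i+1,e}$ for $i<M$;
- one *exit arc* $o\to\omega$.

Arrange grids in a tree with the root at depth $0$ and the leaves at depth $D$. Identify the two terminals of the root. Every non-leaf grid has $m+1$ groups of $J$ children, attached as follows.

- A child in group $0$ has its terminals $(\alpha,\omega)$ at the parent's nodes $(o,\omega)$.
- A child in group $e\in[m]$ has them at the parent's nodes $(v_{Me},u_{1e})$.

Let $E$ be the set of all arcs. There are $O(m^D)$ grids, so $|E|=O(Mm^{D+1})=o(M^{3/2})$.

A *position* is a column of a grid. There are at most $M$ positions. Each has its own independent uniform secret, which defines its LWE samples and its hits.

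A *run* assigns a label to every position and a state $(a_g,w_g)$ to every grid $g$. We call $g$ *active* if $a_g=1$. The root's value $a_g$ is a fair bit $\xi$. Grids are then processed in a fixed order, parents before children.

1. If $a_g=0$, draw all labels of $g$ as LWE samples and set $w_g=0$.
2. If $a_g=1$, draw uniform labels for columns $1,2,\dots$ until the first hit. Let $e$ be its column, or $e=m$ if there is no hit. Draw the remaining labels as LWE samples. Then draw $w_g\sim\mu_e$, except that $w_g=0$ at a leaf.
3. In each group $e'$, activate a uniformly random set of $j_{e'}$ children, where $j_{e'}$ is read from $w_g$. The other children are inactive.

The run *fails* if some active grid is a leaf or has no hit.

An active grid has active children with probability at most $\rho$. So the expected number of active grids at depth $k$ is at most $(\rho(m+1)J)^k\le M^{-k/2}$. Consequently,
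$$\Pr[\text{the run fails}]\le M^{-D/2}+2\exp(-d).\tag{4}$$

A run defines a vector $f\in\mathbb R^E$. On a grid in state $(a,w)$, its values are:

| row | toll in column $e$ | bypass in column $e$ | column $e$ | exit |
|---|---|---|---|---|
| $a$ | $My_e$ | $a+M(j_e-y_e)$ | $Mj_e$ | $M(a-j_0)$ |

By induction from the leaves, each grid together with its descendants carries $Ma$ units from $\alpha$ to $\omega$ and conserves flow elsewhere. Indeed, group $e\in[m]$ returns $Mj_e$ units from the bottom of column $e$ to its top, and group $0$ carries $Mj_0$ units from $o$ to $\omega$. Thus $f$ is a circulation in every run, and $\|f\|_\infty\le2JM$.

**Lemma 5.** *Let $\Pi$ be a polynomial of degree at most $D$. Condition on all secrets and on everything drawn up to and including the labels of a grid $g$. The conditional mean of $\Pi(f)$ depends only on the state variables assigned before $g$ was processed.*

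*Proof.* Call $w_g$ and the activity bits of the children of $g$ the *output* of $g$. The vector $f$ is linear in $\xi$ and the outputs.

Consider a nonconstant monomial of degree at most $D$ in the output of $g$. It vanishes if $g$ is inactive or a leaf. Otherwise, given $w_g$, the groups are independent, and a product of $k$ distinct bits from group $e$ has mean $\binom{j_e}{k}/\binom Jk$. This is a polynomial of degree $k$ in $j_e$.

By Lemma 4, the conditional mean of the monomial is therefore $a_g$ times a constant that depends on no label or secret. Averaging out the output of a grid thus leaves a polynomial of degree at most $D$ in earlier state variables. Do this for each grid, from the last back to $g$. ∎

#### B.1.4 Costs That Make the Circulation Optimal

Put
$$R=2m+3,\quad\Theta=R+2,\quad\Lambda=\Theta T+1,\quad B=2MJ\Lambda,\quad V=(m+J)B+1 .$$
For each type of arc, Table 2 lists flow values and an interval of marginal costs at each. Here $j$ ranges over $\{2,\dots,J\}$.

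**Table 2.** Prescribed marginal costs.

| Arc | Flow $\mapsto$ interval |
|---|---|
| row | $0\mapsto\{0\}$; $\ 1\mapsto[1,JB]$ |
| toll | $0\mapsto[-\Theta T,1-\Theta]$; $\ 1\mapsto\{-R\}$; $\ MF(j)\mapsto[j\Lambda-\Theta T,j\Lambda]$ |
| bypass | $0\mapsto[-R,0]$; $\ 1\mapsto\{1\}$; $\ 1+M(j-F(j))\mapsto\{j\Lambda\}$ |
| column | $0\mapsto[-1,R]$; $\ Mj\mapsto\{j\Lambda\}$ |
| exit | $M(1-j)\mapsto-(m+j)B+[-1,1]$; $\ 0\mapsto[-1,1]$; $\ M\mapsto[2,4]$ |

In each row, a larger flow has a strictly higher interval. Join consecutive intervals by line segments and extend both ends with slope $1$. The result is the subdifferential of a strongly convex, piecewise quadratic function on $\mathbb R$, which we take as the cost of the arc.

On a toll arc, add the linear cost $\Theta\tau_\sigma(z)$ per unit of flow, using the secret and label of its position. Finally, multiply all costs at depth $k$ by $V^k$.

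**Lemma 6.** *If the run does not fail, then $f$ is the unique minimum-cost circulation.*

*Proof.* It suffices to find node potentials $\pi$ such that the *drop* $\pi(\text{tail})-\pi(\text{head})$ on every arc is a subgradient of its cost at $f$. Uniqueness follows from strict convexity.

Consider one grid and divide its costs by $V^k$. Suppose its terminals have potentials $\pi(\alpha)=0$ and $\pi(\omega)=-U$, where $|U|\le1$. We extend $\pi$ to the grid in each of three cases.

*Case 1: $a=0$.* Give all internal nodes potential $0$. The exit arc has drop $U$, and all other drops are $0$. There are no hits, so on toll arcs the drop minus the toll lies in $[-\Theta T,-\Theta]$. All these values are allowed by Table 2.

*Case 2: $a=1$ and $w=w^e$.* Column $e$ has the only hit. In every row, use drop $1$ on each row arc, drop $-R$ from $u_{ie}$ to $v_{ie}$, and drop $1$ from $u_{ie'}$ to $v_{ie'}$ for $e'\ne e$.

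- In column $e$, the toll is zero. The toll arc has flow $1$ and the bypass has flow $0$, and both allow the drop $-R$.
- In other columns, the bypass has flow $1$ and drop $1$. The toll arc has flow $0$, and its drop minus toll lies in $[1-\Theta T,1-\Theta]$.
- Column arcs have flow $0$ and drop $-1$ or $R$.
- Since $\pi(o)=R-2m=3$, the exit arc has flow $M$ and drop $3+U\in[2,4]$.

*Case 3: $a=1$ and $w$ is in the support of $\mu$.* Set
$$\pi(u_{ie})=-eB-(2i-2)j_e\Lambda,\qquad\pi(v_{ie})=-eB-(2i-1)j_e\Lambda,\qquad\pi(o)=-(m+j_0)B .$$
The toll, bypass and column arcs of column $e$ all have drop $j_e\Lambda$. Table 2 allows this whatever the toll. Since $(2M-1)J\Lambda\le B-1$, each row arc has drop in $[1,JB]$. The exit arc has flow $M(1-j_0)$ and drop $U-(m+j_0)B$, as required.

In every case, the terminals of each child differ in potential by at most $V$. The child's costs carry an extra factor $V$. After translating and rescaling potentials, the hypothesis $|U|\le1$ therefore holds for the child. It holds at the root with $U=0$, and induction down the tree completes the proof. ∎

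#### B.1.5 From Circulations to Routes

We use the standard transformation to a transportation network. Take an origin $s$, a destination $t$, a node $[r]$ for each arc $r\in E$, and a copy of each node $v$ of the circulation network. Add the links
$$s\to[r],\qquad[r]\to\operatorname{head}(r),\qquad[r]\to\operatorname{tail}(r),\qquad v\to t.$$
This network is acyclic. It has $2|E|$ routes, written $(r,+)$ and $(r,-)$ according to whether they pass through the head or the tail of $r$. Each route has a link of its own, so link flows determine the law of routes.

Let $\psi$ be the sum of squared deviations of the flows on $s\to[r]$ from $1/|E|$, and of the flows on $v\to t$ from $\deg(v)/(2|E|)$. Then $\psi=0$ exactly when the route probabilities have the form
$$\Pr[(r,\pm)]=\frac{1+\eta\chi_f(r,\pm)}{2|E|},\qquad\chi_f(r,\pm)=\pm\frac{f_r}{2JM},\tag{5}$$
for a circulation $f$. In (5), $f_r$ is an affine function of the flow on $[r]\to\operatorname{head}(r)$. We charge that link the convex cost of arc $r$, without its toll.

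It remains to encode tolls through link availability. The quadratic $\tau_\sigma(z)$ is a sum of at most $d^2$ functions, each depending on two coordinates of $z$. For each toll arc $r$ and each such pair of coordinates, insert a bundle of $q^2$ parallel links in series with $[r]\to\operatorname{head}(r)$, one for each value of the pair. Give each link the corresponding term of the toll as a linear cost, rescaled according to (5).

The environment of a run keeps the link specified by the label in each bundle, together with all links outside the bundles. It still has $2|E|$ routes. The network has $O(m|E|)\le M^2$ links. Pad it to exactly $n$ with $s$–$t$ links that are never available.

Let $\varphi$ be the sum of these link costs. It is separable and is the same function in all environments. Secrets enter only its linear part. On $\{\psi=0\}$ it equals the circulation cost up to an additive constant. By Lemma 6, if the run does not fail, its unique minimizer $x^\circ$ there is given by (5) with the run's $f$.

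Now apply Lemma 3. Obtain $\varphi_\Gamma$ by rounding the kinks of $\varphi$ and adding small quadratics, so that $|\varphi_\Gamma-\varphi|\le1/\Gamma$ on $[0,1]^n$. The convergence is quantitative, because all coefficients have polynomial encoding length:

- Inequality (3) gives $\psi(x_\Gamma)\le2^{\operatorname{poly}(n)}/\Gamma$ and $\varphi(x_\Gamma)\le\varphi(x^\circ)+2/\Gamma$.
- Hoffman's error bound for linear systems gives a feasible point with $\psi=0$ within $2^{\operatorname{poly}(n)}\Gamma^{-1/2}$ of $x_\Gamma$.
- Lipschitz continuity of $\varphi$ and its strong convexity in $f$ then give $\|x_\Gamma-x^\circ\|_\infty\le2^{\operatorname{poly}(n)}\Gamma^{-1/4}$.

Thus one value $\Gamma=2^{\operatorname{poly}(n)}$ makes the error at most $2^{-n}$ for all secrets and all runs that do not fail. We obtain an s-RAM satisfying Assumption 1. Its perturbations are explicit piecewise quadratic functions that do not depend on the secrets, so we may give them to the predictor.

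#### B.1.6 The Reduction

In the *ideal experiment*, draw the secrets and perform $K$ training runs and one test run. For each training run, draw $L$ routes from (5). Give the predictor the training data and the test environment.

By (4) and $K\le M^{D/2-2}$, some run fails with probability only $o(1)$. The ideal experiment is therefore within total variation distance $o(1)$ of one whose routes follow the s-RAM just constructed.

With probability at least $1-\rho$, the root's exit arc carries $M\xi$ in the test run. By (5), the two corresponding link flows differ by
$$\frac{\eta}{4J|E|}>\frac{3}{M^2\sqrt L}\ge\frac{3n^{-\gamma}}{\sqrt L}$$
for large $d$. Rounding the prediction to the nearer value thus recovers the test bit $\xi$ with probability at least $2/3-o(1)$.

Number the positions $1,\dots,S$ in the order in which their labels are drawn, where $S\le M$. In *experiment $i$*, perform the ideal experiment and then replace the labels at positions after $i$ by fresh uniform labels in every run. Keep the indices $(r,\pm)$ of the observed routes.

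Experiment $S$ is the ideal experiment. In experiment $0$, the predictor's input is independent of the test bit, so it succeeds with probability $1/2$.

Our distinguisher receives $K+1$ challenge samples. It picks $i\in[S]$ uniformly and performs experiment $i-1$ with secrets of its own. In each run where position $i$ was originally drawn as an LWE sample, it puts a new challenge sample at that position. It accepts if the rounded prediction equals the test bit.

If the challenges are uniform, this is exactly experiment $i-1$.

Suppose they are LWE samples with secret $\sigma^*$. Compare the simulation with experiment $i$, using $\sigma^*$ at position $i$ and the same secrets elsewhere. Given the secrets, runs are independent. Within a run, the history before position $i$, which includes $\xi$, and the displayed labels have the same joint law in both cases. Only the conditional law of the routes can differ.

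In either case, the density of the $L$ routes $Y_1,\dots,Y_L$ with respect to the uniform law is a conditional expectation of
$$\prod_{l=1}^L\big(1+\eta\chi_f(Y_l)\big)=\sum_{Z\subseteq[L]}\eta^{|Z|}\prod_{l\in Z}\chi_f(Y_l).$$
By Lemma 5, the terms with $|Z|\le D$ have the same conditional expectation whatever the secret and label at position $i$.

For fixed $f$, the terms are orthogonal under the uniform law, because $\chi_f$ has mean zero. Since $|\chi_f|\le1$ and $L\eta^2\le1/M$, the sum of the remaining terms has $L_2$ norm at most
$$\Big(\sum_{k>D}(L\eta^2)^k\Big)^{1/2}\le M^{-D/2}.$$
Averaging over $f$ preserves this bound. So the two conditional laws are within total variation distance $M^{-D/2}$. Over all training runs, the simulation is within $KM^{-D/2}\le M^{-2}$ of experiment $i$.

Averaging over $i$ and telescoping, the distinguisher has advantage at least
$$\frac{1/6-o(1)}{M}-\frac1{M^2}.$$
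It runs in time polynomial in $d$, and $M$ is polynomial in $d$. This contradicts Assumption 2. ∎

### B.2 Proof of Theorem 3

We build an s-RAM that stores an independent bit for each of $2^{d-4}$ environments.

*A linear system.* Take nonnegative variables $v_0,\bar v_0$, and $z_i,\bar z_i,v_i,v_i',\bar v_i,w_i,w_i',\bar w_i$ for $i\in[d]$. Let $\bar w_0$ denote $\bar v_0$. Impose $v_0+\bar v_0=1$ and, for $i\in[d]$,
$$z_i+\bar z_i=v_i+\bar v_i=v_i'+\bar v_i=w_i+\bar w_i=w_i'+\bar w_i=1,$$
$$v_i+v_i'+\bar v_{i-1}+\bar z_i=2,\qquad w_i+w_i'+\bar w_{i-1}+z_i=2 .$$
Write this system as $Ax=b$.

An environment disables one of $z_i,\bar z_i$ for each $i$, and so specifies an integer $Z=\sum_i2^{i-1}z_i$. The solutions are then parametrized by $v_0\in[0,1]$ and satisfy
$$2^dv_d=v_0+Z,\qquad2^dw_d=v_0+2^d-1-Z.\tag{6}$$

*A 0–1 polytope.* Let $\mathcal X$ be the set of binary vectors $(y,s)$ with $Ay+s=\mathbf 1$. Each variable shares an equation with at most seven others. We can therefore color the variables with eight colors so that no equation repeats a color.

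Given a solution $x$, pick a color uniformly and set each $y_j$ of that color to $1$ with probability $x_j$. Set all other $y_j$ to $0$. This shows that $(x/8,\mathbf 1-b/8)\in\operatorname{conv}(\mathcal X)$. Hence, in each environment, the minimizers of $\psi=\|s-\mathbf 1+b/8\|_2^2$ are exactly these points. We express costs in the coordinates $x=8y$.

*The stored bits.* Let $Z$ be uniform over the multiples of $16$ in $[0,2^d)$. For each such $Z$, choose an independent uniform sign $\zeta_Z$. Define $\zeta(t)=\zeta_Z$ on $[Z-1,Z+2]$, interpolate linearly between these intervals, and extend by constants.

Let $\varphi=\varphi_1(2^dv_d)+\varphi_2(2^dw_d)$, where
$$\varphi_1'(t)=t+3\zeta(t),\qquad\varphi_2'(t)=t-2^d+1 .$$
Both functions are convex, since $\zeta$ is $2/13$-Lipschitz. By (6), the derivative of $\varphi$ with respect to $v_0$ is $2v_0+3\zeta_Z$. So the optimal value of the coordinate $v_0/8$ is $0$ if $\zeta_Z=1$ and $1/8$ if $\zeta_Z=-1$.

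Apply Lemma 3 with $\varphi_\Gamma=\varphi+\|\cdot\|_2^2/\Gamma$, using one large $\Gamma$ for all choices of signs. The two possible values of that coordinate then differ by more than $1/10$. Also, the solution has $2^dv_d\in(Z-1,Z+2)$, where the gradient of the objective involves no sign other than $\zeta_Z$. By the first-order conditions, the exact solution in environment $Z$ depends only on $\zeta_Z$.

The new environment is unseen with probability at least $1-K/2^{d-4}$. Its sign is then independent of the data, so the error exceeds $1/20$ with conditional probability at least $1/2$. Accuracy therefore requires $K\ge2^{d-4}/3\ge2^{d-6}$.

*Knapsack.* Each equation defining $\mathcal X$ has at most five terms. Multiply the $i$th equation by $6^i$ and add them. By uniqueness of base-6 expansions, the resulting equation $a^\top(y,s)=\beta$ has the same binary solutions. Thus $\operatorname{conv}(\mathcal X)$ is the face on which $a^\top(y,s)$ is largest in the knapsack polytope with weights $a$ and capacity $\beta$. Add $-a^\top(y,s)$ to $\psi$ and repeat the argument.

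*Traveling salesman.* The set $\mathcal X$ is the solution set of a formula in conjunctive normal form of length $O(d)$. The standard reduction from satisfiability gives a graph on $O(d)$ vertices, with one designated edge per variable, whose Hamiltonian cycles restrict on those edges to exactly the satisfying assignments (Yannakakis, 1991; Fiorini et al., 2015). Disable all other pairs of cities in every environment, place $\psi$ and $\varphi$ on the designated edges, and repeat the argument. ∎
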